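# How Much Can a Fair Representation Know? The Gaussian Linear Case up to an Absolute Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fair sufficient representation is meant to keep the information about a target $Y$ that is not shared with a sensitive attribute $A$. In a Gaussian linear model, Zhou, Ip and Huang (2025) identify this information with an orthogonal projection of the predictor $X$. We ask how much of the unshared information $I(X;Y\mid A)$ can be kept when nonlinear representations are allowed. The answer depends on one explicit overlap index $\nu$. Every linear fair representation loses at least $\nu/2$ nats, whereas the best fair representations lose $\frac12\log(1+\nu)+O(1)$. If $\ell$ nats may leak about $A$, the optimal information is $I(X;Y\mid A)+\ell-\frac12\log\{1+\nu/(1+\ell)^2\}+O(1)$ over an explicit range of $\ell$. The constants are absolute, so they do not depend on the dimensions, the covariances or the signal-to-noise ratio. It follows that the convex combination of sufficiency and fairness changes abruptly at weight $1/2$. The main step is a converse for arbitrary measurable encoders, proved by comparing two draws from their posterior.

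*Keywords: Balancing sufficiency and fairness, demographic parity, dirty paper coding, mutual information, representation learning.*

## 1 Introduction

A representation that is independent of a sensitive attribute gives demographic parity to every prediction built on it (Zemel et al., 2013). When the target depends on the attribute, this guarantee costs predictive power (Zhao and Gordon, 2022). A common way to obtain it is to project out the directions that carry the attribute (Ravfogel et al., 2020; Shi et al., 2024).

Zhou, Ip and Huang (2025) formulate Fair Sufficient Representation Learning (FSRL) as maximizing a dependence measure between $R(X)$ and $Y$, subject to $R(X)\perp A$ and $R(X)\sim N(0,I_d)$. They explain the goal with a Venn diagram whose "Part I" is the information about $Y$ not shared with $A$. In their Gaussian linear case they present a projection as the ideal solution corresponding to Part I. They implement FSRL with distance covariance and mention mutual information as an alternative. Mutual information satisfies their three requirements on a dependence measure, and it gives Part I a size, namely $I(X;Y\mid A)$. This suggests a question: *does the projection keep Part I, and if not, how much of Part I can any fair representation keep?*

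General bounds for exactly fair representations of discrete data were given by Zamani et al. (2024). Rassouli and Gündüz (2021) treated Gaussian pairs when the encoder observes the target. The closest tools come from coding theory. Costa (1983) showed that Gaussian interference known to a transmitter does not reduce capacity. Li and El Gamal (2018, Section V) showed how to make the auxiliary variable in such a scheme independent of the interference, at a logarithmic cost. If the attribute is read as interference, these two results already imply that Part I is attainable up to a logarithmic term.

They do not show that any loss is necessary. For $n$ independent coordinates, a redundancy of $(\frac12+o(1))\log n$ is known in channel simulation (Sriramu and Wagner, 2024; Flamich et al., 2025). Those lower bounds condition on the simulated variable itself, and they do not apply when only a noisy target is involved. For interference cancellation with finite anticipation, the matching bounds of Erez et al. (2005) concern the limit of strong interference and high signal-to-noise ratio.

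This paper determines the optimum up to an absolute constant in every Gaussian linear model, both under exact fairness and with a leakage budget. The constructions use Costa's variable and Li and El Gamal's Poisson representation, with a sharper analysis. The matching converse is the main contribution. It also gives the capacity loss from finite anticipation at every signal-to-noise ratio.

Section 2 sets up the problem, Section 3 states the results, Section 4 gives examples and Section 5 concludes. All proofs are in the Appendix.

## 2 Problem Formulation

### 2.1 Gaussian linear case

We take the model of Zhou et al. (2025, Section 3.2) with a linear link and Gaussian noise. After whitening the noise, it reads
$$
X\sim N(0,I_p),\qquad Y=GX+\epsilon,\qquad A=Q^TX,
$$
where $G\in\mathbb R^{q\times p}$, $Q$ has orthonormal columns, and $\epsilon\sim N(0,I_q)$ is independent of $X$. Write
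$$
Y=W+S+\epsilon,\qquad W=G(I_p-QQ^T)X,\qquad S=GQQ^TX .
$$
Then $W$ is independent of $A$, and $S$ is a function of $A$. The vector $W$ carries all the information about $Y$ in the projected predictor. Let $K$ and $L$ be the covariance matrices of $W$ and $S$. They may be singular and need not commute. We exclude the trivial case $K=0$.

### 2.2 Fairness and sufficiency

A *representation* is a possibly randomized function $R$ of $X$ with values in a standard Borel space. Its *leakage* is $I(R;A)$, and it is *fair* if the leakage is zero. Logarithms are natural. Define
$$
\Psi(\ell)=\sup\{I(R;Y): I(R;A)\le \ell\}.
$$
By Lemma A.2, the supremum is unchanged if $R$ must be a deterministic function of $X$ with law $N(0,I_d)$, for any $d\ge1$. Thus $\Psi(0)$ is the value of the constrained FSRL problem with mutual information as the dependence measure.

The value $\Psi(0)$ is also unchanged if the attribute is $g(Q^TX)+\epsilon_A$, where $g$ is injective and $\epsilon_A$ is independent noise with a nonvanishing characteristic function. By deconvolution, independence from this attribute is equivalent to independence from $Q^TX$.

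The size of Part I is
$$
\mathcal I=I(X;Y\mid A)=\tfrac12\log\det(I_q+K).
$$
For a representation with finite leakage, the chain rule gives
$$
\Delta(R):=\mathcal I+I(R;A)-I(R;Y)=I(X;Y\mid R,A)+I(R;A\mid Y)\ge0. \tag{1}
$$
We call $\Delta(R)$ the *deficiency*. The Venn diagram describes a representation of deficiency zero: it keeps Part I and gains one further nat for each nat leaked.

### 2.3 The overlap index

Put $B=(I_q+K)^{-1}$, $\Sigma=I_q+K+L$ and $M=B-\Sigma^{-1}$.

**Definition 1.** The *overlap index* is $\nu=\operatorname{tr}(KM)$. The *critical leakage* is $\ell_*=\frac12\log\det(I_q+K^{1/2}BLBK^{1/2})$.

Lemma A.1 shows that $0\le\nu<q$, that $\ell_*\ge\nu/2$, and that $\nu=0$ exactly when $KL=0$. Throughout, $C$ and $c$ denote positive absolute constants whose values may change.

## 3 Main Results

### 3.1 Exact fairness

**Theorem 1.** *In every Gaussian linear model,*
$$
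\mathcal I-\tfrac12\log(1+\nu)-1.1\;\le\;\Psi(0)\;\le\;\mathcal I-\tfrac12\log(1+\nu)+C .
$$
*Moreover, $\Psi(0)=\mathcal I$ if and only if $KL=0$. Every linear fair representation satisfies $I(R;Y)\le\mathcal I-\nu/2$.*

So the Venn diagram is exact only when the fair and sensitive parts of the signal occupy orthogonal subspaces of the target space. Otherwise its error is logarithmic in $\nu$, while the loss from projecting is at least linear in $\nu$.

The theorem also bears on equalized odds (Hardt et al., 2016). Suppose $R$ is fair and $(R,A)$ is sufficient for $Y$. Then (1) reduces to $\Delta(R)=I(R;A\mid Y)$, which measures the violation of equalized odds. Our randomized construction has both properties, so the least possible violation is $\frac12\log(1+\nu)+O(1)$.

The upper bound has the following explanation. A small deficiency means that, given $Y$, learning $R$ changes the posterior of $S$ only a little. But we show that $(R,Y)$ then determines a certain quadratic function of $S$ to within $O(1)$. Under the original posterior, that function has spread of order $\sqrt\nu$. Confining it costs $\log\sqrt\nu$ nats.

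### 3.2 Balancing sufficiency and fairness

Let $\Phi(\ell)=\frac12\log\{1+\nu/(1+\ell)^2\}$.

**Theorem 2.** *Every representation with finite leakage $\ell$ satisfies $\Delta(R)\ge\Phi(\ell)-C$. For $0\le\ell\le\ell_*$,*
$$
\mathcal I+\ell-\Phi(\ell)-3\;\le\;\Psi(\ell)\;\le\;\mathcal I+\ell-\Phi(\ell)+C .
$$

Hence, for large $\nu$, a leakage of order $\sqrt\nu$ is necessary and sufficient for bounded deficiency.

### 3.3 Population objective function

With mutual information, the FSRL objective is
$$
\mathcal L_\alpha(R)=-\alpha I(R;Y)+(1-\alpha)I(R;A).
$$
By Lemma A.2, adding the Gaussian regularizer of FSRL does not change the infimum. The next result therefore also applies to near-minimizers of the regularized objective.

**Theorem 3.** *Let $\alpha\in(0,1)$, $\alpha\ne1/2$, and put $\beta=\alpha/|1-2\alpha|$. Suppose $\mathcal L_\alpha(R)\le\inf\mathcal L_\alpha+\alpha$.*

*(a) If $\alpha<1/2$, then $I(R;A)\le C\beta\log(2+\beta)$ and $I(R;Y)\ge\mathcal I-\frac12\log(1+\nu)-2.1$.*

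*(b) If $\alpha>1/2$, then $I(R;A)\ge\ell_*-\beta\ge\nu/2-\beta$.*

Below $1/2$, the leakage is bounded uniformly over all models. Above $1/2$, it grows at least linearly with the overlap. When $\nu$ is large, the weight acts as a switch.

### 3.4 Interference cancellation with finite anticipation

Consider the channel $Y=W+S+\epsilon$ in $\mathbb R^n$, with $S\sim N(0,bI_n)$ and $\epsilon\sim N(0,I_n)$. Let $\mathcal C_n$ be the supremum of $I(R;Y)$ over $R\perp S$ and inputs $W=w(R,S)$ with $\mathbb E\|W\|^2\le na$. The input need not be Gaussian or independent of $S$. This is Shannon's (1958) expression for the capacity per block when the transmitter sees the interference one block at a time.

**Corollary 1.** *For all $a,b>0$, as $n\to\infty$,*
$$
\mathcal C_n=\tfrac n2\log(1+a)-\tfrac12\log n+O_{a,b}(1).
$$

## 4 Examples

**Example 1.** Let $G=\sqrt s\,P^T$ with $P^TP=I_q$, and let $\cos^2\theta_i$ be the eigenvalues of $P^TQQ^TP$. Then
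$$
\nu=\sum_{i=1}^q\frac{s^2\sin^2\theta_i\cos^2\theta_i}{(1+s)(1+s\sin^2\theta_i)} .
$$
The commutator of the projections $PP^T$ and $QQ^T$ has squared Frobenius norm $2\sum_i\sin^2\theta_i\cos^2\theta_i$. So Part I is attainable exactly when the two projections commute. In general,
$$
\Psi(0)=\mathcal I-\log\big(1+\|PP^TQQ^T-QQ^TPP^T\|_F\big)+O_s(1).
$$

**Example 2.** Let $K=L=kI_q$. The table compares the projection with the lower bound of Theorem 1, in nats.

| $q$ | $k$ | Best linear fair representation | $\Psi(0)$ is at least | Part I |
|---|---|---|---|---|
| 1 | 100 | 0.34 | 1.00 | 2.31 |
| 8 | 10 | 2.59 | 7.74 | 9.59 |
| 100 | 10 | 32.33 | 116.89 | 119.89 |

For intuition, take $q=1$ and a period smaller than the spread of $W$ but larger than that of the noise. The residue of $W+S$ modulo this period is nearly independent of $S$, yet it locates $Y$ within each period.

The gain lies in the predictive distribution, as measured by the logarithmic score. It does not improve point prediction under squared loss, because every fair $R$ has $\mathbb E(Y\mid R)=\mathbb E(W\mid R)$.

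## 5 Conclusion

In the Gaussian linear case, an exactly fair representation can keep all but $\frac12\log(1+\nu)+O(1)$ nats of the unshared information, and no more. Projection can discard most of that information.

These are population results for mutual information, and they make no claim about the maximizer of distance covariance. The constant in the converse has not been optimized, and the representations we construct are neither smooth nor cheap to compute. Efficient encoders that approach the bound, and extensions to nonlinear links, remain open.

# Appendix

## A Technical Results

### A.1 Gaussian identities and reductions

Define
$$
Z=BS,\qquad U=W+KZ,\qquad h(u,z)=u\cdot z-\tfrac12z^TKz .
$$
Then $S=(I_q+K)Z$ and $Y=U+Z+\epsilon$. The vector $U$ is Costa's auxiliary variable, and part (b) below is the vector form of the property behind his result.

**Lemma A.1.**

*(a) We have $0\preceq M\preceq B\preceq I_q$. The eigenvalues of $KM$ lie in $[0,1)$, and $\nu=0$ if and only if $KL=0$.*

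*(b) Given $(U,Y)$, the law of $Z$ is $N(MY,M)$.*

*(c) The law of $U$ given $Z=z$ has density $e^{\iota(u,z)}$ with respect to the law of $U$, where $\iota(u,z)-h(u,z)$ depends only on $u$.*

*(d) We have $I(U;Z)=\ell_*\ge\nu/2$ and $\mathcal I-I(W;Y)\ge\nu/2$. If $\nu=0$, then $I(W;Y)=\mathcal I$.*

**Proof.** (a) The order relations are immediate, and they give $0\preceq K^{1/2}MK^{1/2}\preceq KB\prec I_q$. Since $M=BL\Sigma^{-1}$, we have $KM=BKL\Sigma^{-1}$. A product of two positive semidefinite matrices has zero trace only if it vanishes.

(b) Since $\operatorname{Cov}(Z,Y)=BL$, we get $\mathbb E(Z\mid Y)=MY$ and $\operatorname{Cov}(Z\mid Y)=BL\Sigma^{-1}(\Sigma-L)B=M$. Using $U=Y-Z-\epsilon$, we find $\operatorname{Cov}(Z-MY,U)=0-M+M=0$.

(c) The law $N(Kz,K)$ has density $e^{h(u,z)}$ with respect to $N(0,K)$.

(d) Observing $U$ amounts to observing $K^{1/2}Z$ in standard Gaussian noise on the range of $K$. With $\Omega=K^{1/2}BLBK^{1/2}$, this gives $I(U;Z)=\frac12\log\det(I_q+\Omega)$. By (b),
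$$
K^{1/2}MK^{1/2}\preceq\operatorname{Cov}(K^{1/2}Z\mid U)=\Omega(I_q+\Omega)^{-1}.
$$
Now use $\log(1+x)\ge x/(1+x)$.

Next, $\mathcal I$ and $I(W;Y)$ are the values of $T\mapsto-\frac12\log\det(I_q-T)$ at $K^{1/2}BK^{1/2}$ and $K^{1/2}\Sigma^{-1}K^{1/2}$. These matrices differ by $K^{1/2}MK^{1/2}\succeq0$, which has trace $\nu$. The gradient of the function is $\succeq\frac12I_q$ on the segment between them. ∎

Call $R$ *reduced* if it is generated from $(U,Z)$ and independent randomness. Since $W\perp A$ and $Z$ is a function of $A$, a reduced representation satisfies
$$
I(R;A)=I(R;Z),\qquad \Delta(R)=I(U;Y\mid R,Z)+I(R;Z\mid Y). \tag{A.1}
$$
In particular, $U$ has leakage $\ell_*$ and $\Delta(U)=0$. Redrawing any $R$ from its conditional law given $(U,Z)$ makes it reduced. This preserves $I(R;Y)$ and does not increase the leakage.

**Lemma A.2.** *For every representation $R$, $d\ge1$ and $\varepsilon>0$, there is a measurable function $R^\circ(X)\sim N(0,I_d)$ with $I(R^\circ;A)\le I(R;A)$ and $I(R^\circ;Y)\ge I(R;Y)-\varepsilon$.*

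**Proof.** This is a standard purification argument. We may take $R$ to be reduced. Since mutual information is a supremum over finite partitions, we may also take it to be finite-valued.

As $K\ne0$, the vector $W$ is Borel isomorphic, modulo null sets, to a uniform variable $V$ on $[0,1]$. Let $\pi_k(z,v)=\Pr(R=k\mid Z=z,V=v)$. For each $z$, split each interval $J=[(i-1)/n,i/n)$ into consecutive pieces of lengths $\int_J\pi_k(z,v)\,dv$. Let $R_n=k$ when $V$ falls in a $k$th piece for $z=Z$.

Then $(R_n,Z)$ has the law of $(R,Z)$. For each $z$, the indicator of $\{R_n=k\}$ converges weak-* in $L^\infty[0,1]$ to $\pi_k(z,\cdot)$. Hence $(R_n,Y)$ converges in law to $(R,Y)$, and $\liminf I(R_n;Y)\ge I(R;Y)$.

Let $V'$ be the conditional distribution function of $V$ given $(R_n,Z)$, evaluated at $V$. It is uniform and independent of $(R_n,Z)$. The pair $(R_n,V')$ is a function of $(W,Z)$, has an atomless law, and has the same leakage as $R_n$. For large $n$, map this pair to $N(0,I_d)$ by an isomorphism modulo null sets. ∎

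### A.2 The constructions

Since $\nabla_zh(U,Z)=W$, Lemma A.1 and the Gaussian Poincaré inequality give
$$
\mathbb E\operatorname{Var}\{\iota(U,Z)\mid U,Y\}\le\mathbb E(W^TMW)=\nu .
$$
Let $\Theta$ be independent of $(U,Z,Y)$, with differential entropy $\operatorname{ent}(\Theta)$. The Gaussian maximum entropy bound and Jensen's inequality give
$$
I\{\iota(U,Z)+\Theta;Z\mid U,Y\}\le\tfrac12\log\{2\pi e(\nu+\operatorname{Var}\Theta)\}-\operatorname{ent}(\Theta). \tag{A.2}
$$
Let $\mu$ be the product of the law of $U$ and Lebesgue measure on $(0,\infty)$. We use the mapping theorem and the Mecke formula for Poisson processes (Last and Penrose, 2017).

**Lemma A.3.** *There is a reduced fair representation $R$ such that $U$ is a function of $(R,Z)$ and $\Delta(R)\le\frac12\log(1+\nu)+1.1$.*

**Proof.** We use the Poisson representation of Li and El Gamal (2018). Let $R$ be a Poisson process of intensity $\mu$, independent of $Z$. Let $(U,T)$ be the point $(u,t)$ of $R$ that minimizes $te^{-\iota(u,Z)}$. Call the minimum $V$, and let $R^-$ consist of the other points.

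Given $Z=z$, the map $(u,t)\mapsto(u,te^{-\iota(u,z)})$ sends $\mu$ to the product of $N(Kz,K)$ and Lebesgue measure. Hence $(U,Z)$ has the required law, and $V$ is standard exponential and independent of $(U,Z)$. Given $(U,Z,T)$, the process $R^-$ is Poisson with intensity $\mu$ restricted to the complement of a set of measure $V$.

The conditional law of $R$ given $(U,Z)$ defines a reduced fair representation. By (A.1) and Lemma A.1(b),
$$
\Delta(R)=I(R;Z\mid Y)\le I(T;Z\mid U,Y)+I(R^-;Z\mid U,T,Y).
$$
The conditional law of $R^-$ is the Poisson law of intensity $\mu$, conditioned on an event of probability $e^{-V}$. Its divergence from that fixed Poisson law is $V$, so the last term is at most $\mathbb EV=1$.

Also $\log T=\iota(U,Z)+\log V$. The variable $\log V$ has variance $\pi^2/6$ and entropy $1+\gamma$, where $\gamma$ is Euler's constant. By (A.2),
$$
\Delta(R)\le\tfrac12\log\{2\pi e(\nu+\pi^2/6)\}-\gamma\le\tfrac12\log(1+\nu)+1.1 . \qquad∎
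$$

**Lemma A.4.** *For each $a\ge1$ there is a representation with leakage at most $a+\log2$ and $\Delta(R)\le\frac12\log(1+\nu/a^2)+1.81$.*

**Proof.** Let $\Theta$ be exponential with mean $a$, and let $R^-$ be Poisson with intensity $\mu$. Take them independent of each other and of $(X,Y)$. Put $T=e^{\iota(U,Z)-\Theta}$, and let $R$ be the unlabelled configuration $R^-\cup\{(U,T)\}$.

Given $Z$, the point $(U,T)$ has a $\mu$-density $\rho_Z$ with $\rho_Z(U,T)=a^{-1}e^{\Theta-\Theta/a}\le e^\Theta$. By the Mecke formula, the law of $R$ given $Z$ has density $\sum_{x\in R}\rho_Z(x)$ with respect to the Poisson law. The sum over $R^-$ has conditional mean one. Jensen's inequality therefore gives
$$
I(R;Z)\le\mathbb E\log(e^\Theta+1)\le a+\log2 .
$$

The number of points of $R^-$ with $te^{-\iota(u,Z)}<e^{-\Theta}$ has mean at most one, so its entropy is at most $2\log2$. Together with $(R,Z)$, this number determines $U$. Hence $I(U;Y\mid R,Z)\le2\log2$.

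Finally, (A.2) gives
$$
I(R;Z\mid Y)\le I(T;Z\mid U,Y)\le\tfrac12\log\{2\pi e(\nu+a^2)\}-1-\log a .
$$
Add the two bounds in (A.1). ∎

### A.3 The converse

In this subsection $Z\sim N(0,BLB)$ as before, but $U$ may be more general. Let $R$ satisfy $\ell=I(R;Z)<\infty$, and let $U=u(R,Z)$ with $\mathbb E\|U\|^2<\infty$. Let $Y=U+Z+\epsilon$, where $\epsilon\sim N(0,I_q)$ is independent of $(R,Z)$. Put $W=U-KZ$ and
$$
\Gamma=\mathbb E\,\mathrm{KL}\big(\mathsf P_{Z\mid R,Y}\,\big\|\,N(MY,M)\big).
$$
The *Gaussian case* is the case in which $W\sim N(0,K)$ is independent of $Z$. Set $\sigma^2=1+\nu$ in the Gaussian case, and $\sigma^2=1+\operatorname{tr}\{(KM)^2\}$ otherwise.

**Proposition A.5.** *We have $\Gamma\ge\log\{\sigma/(1+\ell)\}-C$.*

#### A.3.1 Two posterior draws

Let $e^{j(r,z)}$ be the density of $\mathsf P_{Z\mid R=r}$ with respect to $\mathsf P_Z$. Let $p(y\mid r)$ be the density of $Y$ given $R=r$, and let $\varphi_T$ be the $N(0,T)$ density. By Bayes' formula, the log density of $\mathsf P_{Z\mid R=r,Y=y}$ with respect to $N(My,M)$ is
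$$
f(r,y,z)=j(r,z)+\log\frac{\varphi_{I_q}(y-u(r,z)-z)}{p(y\mid r)}-\log\frac{\varphi_{I_q+K}(y-(I_q+K)z)}{\varphi_\Sigma(y)} .
$$
All terms are integrable. Taking expectations gives
$$
\Gamma=\mathcal I+\ell-I(R;Y)+\tfrac12\{\mathbb E(W^TBW)-\operatorname{tr}(KB)\}-\mathrm{KL}\big(\mathsf P_Y\|N(0,\Sigma)\big), \tag{A.3}
$$
where $\mathcal I=\frac12\log\det(I_q+K)$. The last two terms vanish in the Gaussian case. Expanding the squares gives, for some function $\chi$,
$$
f(r,y,z)=j(r,z)-\tfrac12\|y-u(r,z)\|^2-h(u(r,z),z)+\chi(r,y). \tag{A.4}
$$

Define a law $\mathbb P$ for $(R,Y,Z_0,Z_1,Y')$ as follows. Given $(R,Y)$, draw $Z_0$ and $Z_1$ independently from $\mathsf P_{Z\mid R,Y}$, and put $U_i=u(R,Z_i)$. Then set $Y'=U_1+Z_1+\xi$, with a fresh $\xi\sim N(0,I_q)$. The law of $(R,Y,Z_0,Z_1)$ is symmetric in the two draws. Unmarked expectations refer to $\mathbb P$.

With $\bar u(r,y)=\mathbb E(U\mid R=r,Y=y)$, put
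$$
\epsilon_i=Y-U_i-Z_i,\quad \zeta_i=Z_i-MY,\quad d_i=U_i-\bar u(R,Y),\quad J_i=d_i\cdot\zeta_i,
$$
$$
\delta=U_1-U_0,\qquad D=\mathbb E\|\delta\|^2=2\,\mathbb E\|d_i\|^2,
$$
$$
\eta=\epsilon_0-\zeta_1=(I_q+M)Y-U_0-Z_0-Z_1 .
$$
Write $f_i=f(R,Y,Z_i)$ and $j_i=j(R,Z_i)$. By (A.4),
$$
f_1-f_0=j_1-j_0+\delta\cdot(Y-U_0-Z_1)-\tfrac12\|\delta\|^2-h(U_0,Z_1)+h(U_0,Z_0).
$$
Since $Y-U_0-Z_1=\eta+\zeta_0$ and $\delta=d_1-d_0$, this becomes
$$
H:=h(U_0,Z_1)-h(U_0,Z_0)+J_0=f_0-f_1+\mathcal E, \tag{A.5}
$$
where
$$
\mathcal E=j_1-j_0+\delta\cdot\eta-\tfrac12\|\delta\|^2+d_1\cdot\zeta_0 .
$$

We compare $\mathbb P$ with a reference law $\mathbb Q$. Under $\mathbb Q$, the triple $(R,Y,Z_0)$ keeps its law, and
$$
Z_1=MY+\zeta_1,\qquad Y'=U_0+Z_1+\tilde\xi,
$$
where $\zeta_1\sim N(0,M)$ and $\tilde\xi\sim N(0,I_q)$ are fresh independent variables. Then $\mathrm{KL}(\mathbb P\|\mathbb Q)=\Gamma+D/2$. If $Y'$ is omitted, the density $d\mathbb P/d\mathbb Q$ is $e^{f_1}$ and the divergence is $\Gamma$.

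Let $\mathcal G$ be the $\sigma$-field generated by $(R,Y,Z_0,Y')$, and $\mathcal H$ the one generated by $(R,Z_0,Z_1)$. Put $\tilde\omega=\zeta_1-M(Y'-U_0-Z_1)$. Two independence relations hold under $\mathbb Q$.

- The vector $\eta\sim N(0,I_q+M)$ is independent of $\mathcal H$. Indeed, $Z_1=M(U_0+Z_0)+M\epsilon_0+\zeta_1$, and $\epsilon_0-\zeta_1$ is uncorrelated with $M\epsilon_0+\zeta_1$.
- The vector $\tilde\omega\sim N(0,M+M^2)$ is independent of $\mathcal G$. Indeed, $Y'=U_0+MY+\zeta_1+\tilde\xi$, and $\zeta_1-M\tilde\xi$ is uncorrelated with $\zeta_1+\tilde\xi$.

#### A.3.2 Anti-concentration under the reference law

Let $\psi(x)=(1+|x|)^{-2}$.

**Lemma A.6.** *For every $\mathcal G$-measurable scalar $\tau$ and vector $v$ with $\|v\|\le1$,*
$$
\mathbb E_{\mathbb Q}\Big[\psi\{h(U_0,Z_1)-\tau\}\,e^{(v\cdot\tilde\omega)^2/8}\Big]\le C/\sigma .
$$

**Proof.** Work under $\mathbb Q$. Put $M'=M(I_q+M)^{-1}$, so that $M/2\preceq M'\preceq M$. Since $(I_q+M)\zeta_1=\tilde\omega+M(\zeta_1+\tilde\xi)$, we may write
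$$
Z_1=z^*+M'^{1/2}g,\qquad \tilde\omega=(I_q+M)M'^{1/2}g,
$$
where $z^*$ is $\mathcal G$-measurable and $g\sim N(0,I_q)$ is independent of $\mathcal G$. Up to a $\mathcal G$-measurable term, $h(U_0,Z_1)$ equals
$$
T=b\cdot g-\tfrac12g^T\Lambda g,\qquad b=M'^{1/2}(U_0-Kz^*),\qquad \Lambda=M'^{1/2}KM'^{1/2}.
$$
The eigenvalues $\lambda_k$ of $\Lambda$ lie in $[0,1]$. Also $v\cdot\tilde\omega=a\cdot g$, where $a$ is $\mathcal G$-measurable and $\|a\|^2\le2$.

Condition on $\mathcal G$, and put $s(b)=(1+\|b\|^2+\operatorname{tr}\Lambda^2)^{1/2}$. In an eigenbasis of $\Lambda$, for $|t|\le1$,
$$
|\mathbb E_g e^{\mathrm itT}|=\prod_k(1+t^2\lambda_k^2)^{-1/4}\exp\Big\{-\frac{t^2b_k^2}{2(1+t^2\lambda_k^2)}\Big\}\le e^{-t^2\{s(b)^2-1\}/8}.
$$
Esseen's (1966) inequality bounds the probability of any unit interval by $C\int_{-1}^1|\mathbb E_g e^{\mathrm itT}|\,dt$, which is at most $C/s(b)$. Summing over unit intervals gives $\sup_x\mathbb E_g\psi(T-x)\le C/s(b)$.

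To include the exponential weight, write $e^{(a\cdot g)^2/8}=\mathbb E_te^{ta\cdot g/2}$ with $t\sim N(0,1)$. For fixed $t$, the weight $e^{ta\cdot g/2}$ shifts $g$ by $ta/2$ and contributes a factor of at most $e^{t^2/4}$. The shift replaces $b$ by $b'=b-t\Lambda a/2$, and $s(b)\le(1+|t|)s(b')$. So the conditional expectation in the lemma is at most
$$
C\,\mathbb E_t\{(1+|t|)e^{t^2/4}\}/s(b)\le C/s(b).
$$

It remains to prove $\mathbb E_{\mathbb Q}\{1/s(b)\}\le C/\sigma$. Outside the Gaussian case, this follows from $\operatorname{tr}\Lambda^2\ge\frac14\operatorname{tr}\{(KM)^2\}$.

In the Gaussian case, Lemma A.1(b) shows that $(U_0,Y,Z_1)$ has the law of $(U,Y,Z)$. Hence $b-\Lambda g=M'^{1/2}(U_0-KZ_1)\sim N(0,\Lambda)$. Since $b$ and $g$ are independent, $b\sim N(0,\Lambda-\Lambda^2)$. For $0\le t\le1$ this gives
$$
\mathbb E_{\mathbb Q}e^{-t^2s(b)^2}\le e^{-t^2(1+\operatorname{tr}\Lambda/2)}\le e^{-t^2(1+\nu/4)} .
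$$
Now integrate, using $1/s\le C\int_0^1e^{-t^2s^2}dt$ for $s\ge1$. ∎

#### A.3.3 Proof of Proposition A.5

We may assume $\Gamma\le\log\sigma$. Set
$$
m=2+\ell+D+\mathbb E|\mathcal E|<\infty .
$$
We will bound each part of $m$ in terms of $\ell$ and $\log m$. The main tool is the variational inequality
$$
\mathbb E\phi\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^{\phi}, \tag{A.6}
$$
which we also apply to marginal and conditional laws.

*Step 1: the log density is close to $\log\sigma$.* Put $F_i=f_i-\log\sigma$. By (A.5), $\mathcal E-F_1=H-F_0$, and $H-F_0$ differs from $h(U_0,Z_1)$ by a function of $(R,Y,Z_0)$. Lemma A.6 with $v=0$ gives
$$
\mathbb E\{e^{-F_1}\psi(\mathcal E-F_1)\}\le\sigma\,\mathbb E_{\mathbb Q}\psi(H-F_0)\le C .
$$
We have $\psi(x-y)\ge\psi(x)\psi(y)$, and $e^x\psi(x)\ge ce^{x/2}$ for $x\ge0$. Splitting according to the sign of $F_1$ gives $\mathbb E\{e^{F_1^-/2}\psi(\mathcal E)\}\le C$, where $F_1^-$ is the negative part. By Jensen's inequality,
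$$
\mathbb EF_1^-\le C+4\log(1+\mathbb E|\mathcal E|)\le C\log m .
$$
Since $\mathbb EF_1=\Gamma-\log\sigma\le0$, we get $\mathbb E|F_1|\le C\log m$. The same holds for $F_0$. By (A.5),
$$
\mathbb E|H|\le Cm . \tag{A.7}
$$

*Step 2: $H$ is close to an $\mathcal H$-measurable variable.* Let $v$ be $\mathcal G$-measurable with $\|v\|\le1$. Apply (A.6) to $\phi=(v\cdot\tilde\omega)^2/8+\log\psi(H)$. Lemma A.6 and (A.7) give
$$
\tfrac18\mathbb E(v\cdot\tilde\omega)^2\le\Gamma+D/2+\log(C/\sigma)+2\log(1+\mathbb E|H|)\le D/2+C\log m .
$$
Under $\mathbb P$, the vector $\omega:=\zeta_1-M\xi$ equals $\tilde\omega+M\delta$. Hence $\mathbb E(v\cdot\omega)^2\le C(D+\log m)$. Taking $v$ to be the direction of $x$ and using the Cauchy–Schwarz inequality, we obtain
$$
\mathbb E|x\cdot\omega|\le C(D+\log m)\quad\text{for every $\mathcal G$-measurable $x$ with }\mathbb E\|x\|^2\le2D. \tag{A.8}
$$

We use (A.8) twice. First, $d_0\cdot\zeta_1=d_0\cdot\omega+d_0\cdot M\xi$, and $\xi$ is independent of $d_0$. By symmetry,
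$$
\mathbb E|d_1\cdot\zeta_0|=\mathbb E|d_0\cdot\zeta_1|\le C(D+\log m). \tag{A.9}
$$

Second, let $d'=U_1-\bar u(R,Y')$ and $J'=d'\cdot(Z_1-MY')$. Given $(R,Z_1)$, the vectors $Y$ and $Y'$ are independent and identically distributed, and so are $J_1$ and $J'$. Since $\zeta_1=\omega+M\xi$ and $Z_1-MY'=\omega+M\epsilon_1$,
$$
J_1-J'=\{\bar u(R,Y')-\bar u(R,Y)\}\cdot\omega+d_1\cdot M\xi-d'\cdot M\epsilon_1 .
$$
The vector in braces is $\mathcal G$-measurable. It equals $d_1-d'$, so its second moment is at most $2D$ and (A.8) applies. Each of the other two terms has $L^1$ norm at most $\sqrt D$, because $\xi\perp d_1$ and $\epsilon_1\perp d'$.

By symmetry and conditional Jensen,
$$
\mathbb E|J_0-\mathbb E(J_0\mid R,Z_0)|\le\mathbb E|J_1-J'|\le Cm .
$$
Therefore
$$
H^*=h(U_0,Z_1)-h(U_0,Z_0)+\mathbb E(J_0\mid R,Z_0)
$$
is $\mathcal H$-measurable and satisfies $\mathbb E|H^*|\le Cm$.

*Step 3: the two draws give nearly the same $U$.* Apply (A.6) on $\mathcal H$ with $\phi=\log\psi(H^*)$. By Lemma A.6,
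$$
\mathrm{KL}(\mathbb P|_{\mathcal H}\,\|\,\mathbb Q|_{\mathcal H})\ge\log\sigma-C\log m .
$$
Given $\mathcal H$, the vectors $\eta$ and $Y$ determine each other. The chain rule thus gives
$$
\kappa:=\mathbb E\,\mathrm{KL}\big(\mathbb P_{\eta\mid\mathcal H}\,\|\,N(0,I_q+M)\big)=\Gamma-\mathrm{KL}(\mathbb P|_{\mathcal H}\,\|\,\mathbb Q|_{\mathcal H})\le C\log m .
$$

Exchanging the two draws sends $(\delta,\eta)$ to $(-\delta,\eta-\delta)$. Hence $\mathbb E(\delta\cdot\eta)=D/2$. The vector $\delta$ is $\mathcal H$-measurable, so the conditional form of (A.6) with $\phi=\delta\cdot\eta/4$ gives $D/8\le\kappa+D/16$. That is,
$$
D\le16\kappa\le16\Gamma . \tag{A.10}
$$
Next take $\phi=(v\cdot\eta)^2/8$, where $v$ is the direction of $\delta$. This gives $\mathbb E(v\cdot\eta)^2\le8\kappa+4\log2$. By (A.10) and the Cauchy–Schwarz inequality,
$$
D+\mathbb E|\delta\cdot\eta|\le C\log m . \tag{A.11}
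$$

*Step 4: closing the estimate.* The negative part of a log likelihood ratio has mean at most one, so $\mathbb E|j_i|\le\ell+2$. Together with (A.9) and (A.11), this gives $m\le3\ell+C\log m$. Hence $m\le C(1+\ell)$.

By Lemma A.6, $H$ falls in any given unit interval with $\mathbb Q$-probability at most $C/\sigma$. Therefore $\mathbb E_{\mathbb Q}e^{-|H|/m}\le Cm/\sigma$. Apply (A.6), with $Y'$ omitted, to $\phi=-|H|/m$. By (A.7),
$$
\Gamma\ge\log(\sigma/m)-C\ge\log\{\sigma/(1+\ell)\}-C . \qquad∎
$$

### A.4 Proofs of the main results

**Proof of Theorem 2.** Let $R$ have finite leakage $\ell$. Take a uniform variable $V$ independent of $(R,Z,\epsilon)$. Choose a measurable $u$ such that $(R,Z,u(R,V,Z))$ has the law of $(R,Z,U)$.

Then $R^+=(R,V)$ falls under the Gaussian case of Section A.3, with $I(R^+;Z)\le\ell$ and $I(R^+;Y)\ge I(R;Y)$. By (A.3) and Proposition A.5,
$$
\Delta(R)\ge\Gamma\ge\max\Big\{0,\ \log\frac{\sqrt{1+\nu}}{1+\ell}-C\Big\}\ge\Phi(\ell)-C . \tag{A.12}
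$$
Since $\ell-\Phi(\ell)$ is increasing, the upper bound on $\Psi$ follows.

For the lower bound, use Lemma A.3 if $\ell<2$, and Lemma A.4 with $a=\ell-1\ge(1+\ell)/3$ if $\ell\ge2$. In both cases the leakage is at most $\ell$, and the deficiency is at most $\Phi(\ell)+\log3+1.81\le\Phi(\ell)+3$.

Now toss an independent coin, and report its outcome together with either this representation or $U$. Leakage and deficiency are affine in the bias of the coin. Since $U$ has leakage $\ell_*\ge\ell$ and deficiency zero, some bias gives leakage exactly $\ell$ and deficiency at most $\Phi(\ell)+3$. ∎

**Proof of Theorem 1.** The two bounds on $\Psi(0)$ are Lemma A.3 and (A.12) with $\ell=0$. A linear fair representation is a function of $(I_p-QQ^T)X$, so its information about $Y$ is at most $I(W;Y)$. Lemma A.1 then gives the linear bound, and also gives $\Psi(0)=\mathcal I$ when $KL=0$.

Suppose $KL\ne0$ and $\Psi(0)=\mathcal I$. By (A.12), there is a sequence of instances of the Gaussian case with $\ell=0$ and $\Gamma\to0$. Along it, $j_i=0$, and $D\to0$ by (A.10). The second moments of $\eta$ and $\zeta_0$ stay bounded, so $\mathbb E|\mathcal E|\to0$.

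By Pinsker's inequality, the total variation distance between $\mathbb P$ and $\mathbb Q$, with $Y'$ omitted, tends to zero. This distance bounds $\mathbb E(e^{-f_1}-1)^+\ge\mathbb Ef_1^-$, so $\mathbb E|f_i|\to0$. By (A.5), $H\to0$ in $\mathbb P$-probability, and hence in $\mathbb Q$-probability.

Under $\mathbb Q$ and given $(R,Y,Z_0)$, however, $H$ is a quadratic polynomial in a standard Gaussian vector, with Hessian $-M^{1/2}KM^{1/2}$. Let $\lambda>0$ be the largest eigenvalue of $M^{1/2}KM^{1/2}$. Conditioning on the other coordinates in an eigenbasis gives $\mathbb Q(|H|\le t)\le C\sqrt{t/\lambda}$, uniformly along the sequence. This is a contradiction. ∎

**Proof of Theorem 3.** The hypothesis forces $\ell=I(R;A)<\infty$. By (1),
$$
\mathcal L_\alpha(R)=-\alpha\mathcal I+\alpha\Delta(R)+(1-2\alpha)\ell .
$$

For (a), comparison with Lemma A.3 gives $\mathcal L_\alpha(R)\le-\alpha\{\mathcal I-\frac12\log(1+\nu)-2.1\}$. This proves the bound on $I(R;Y)$. Combined with (A.12), it also gives $\ell\le\beta\{C+\log(1+\ell)\}$. Since $\log(1+\ell)\le\sqrt\ell$, we get $\ell\le C(\beta+\beta^2)$. Substituting this back gives $\ell\le C\beta\log(2+\beta)$.

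For (b), comparison with $U$ gives $(2\alpha-1)(\ell_*-\ell)\le\alpha$. ∎

**Proof of Corollary 1.** Take $K=aI_n$ and $L=bI_n$. Then $KM=\lambda I_n$, where $\lambda=ab/\{(1+a)(1+a+b)\}$. The construction in Lemma A.3 is admissible, so $\mathcal C_n\ge\mathcal I-\frac12\log(1+n\lambda)-1.1$.

For any admissible input, the power constraint gives $\mathbb E(W^TBW)\le\operatorname{tr}(KB)$. By (A.3) and Proposition A.5,
$$
I(R;Y)\le\mathcal I-\Gamma\le\mathcal I-\tfrac12\log(1+n\lambda^2)+C .
$$
Since $\mathcal I=\frac n2\log(1+a)$, the claim follows. ∎
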